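# Compatible Policy Gradients Without Smoothness: The Minimax Cost of Deterministic Policy Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Exploring in the action space frees deterministic policy gradient methods from any dependence on the number $d$ of policy parameters, but the existing guarantees need a smooth action-value function. We show that without smoothness these methods can move against the true gradient, even with an exact critic. We then give a model-free algorithm that needs only Lipschitz action values and a Lipschitz policy. It finds a Goldstein $(\delta,\epsilon)$-stationary policy in a number of episodes that does not depend on $d$. For linear policies, and for smooth policies at small $\delta$, it is minimax optimal. With action dimension $p$, horizon $H$, Lipschitz constant $L$, return noise $\sigma$ and initial gap $\Delta$, the optimal number of episodes is
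$$\widetilde\Theta\Big(k\,\min\{k,pH\}\,\frac{\sigma^2\Delta}{\delta^3\epsilon^3}\Big),\qquad k\asymp\min\Big\{d,\frac{pL^2}{\epsilon^2}\Big\},$$
once $k$, $pH$ and $L/\epsilon$ exceed polylogarithmic thresholds.

## 1 Introduction

The deterministic policy gradient (DPG) [1] multiplies the Jacobian of the actor by the action-gradient of the $Q$-function. Critics are fitted to values, and accurate values say little about gradients. Saglam and Kalogerias [2] address this mismatch with the *Compatible Policy Gradient* (CPG), which replaces the action-gradient by a two-point difference in the action space. If the critic has value error $e$ and $Q$ is $G$-smooth in the action, their gradient error at smoothing level $\mu$ is of order $e/\mu+G\mu$, with no dependence on $d$.

This removes the derivative of the critic, but it still relies on the derivative of the true $Q$-function. Contacts, actuator limits and ReLU actors all put kinks into $Q$. The usual remedy for kinks is to perturb all the parameters, which brings back the dependence on $d$. Can one dispense with smoothness and with the dependence on $d$ at once, and at what cost?

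In this paper, we introduce the *Jacobian-Span Policy Gradient* (JSPG), which perturbs the parameters only within the span of a few sampled actor Jacobians. It converges under Lipschitz assumptions at a rate free of $d$ (Theorem 1). The same device makes the CPG estimator provably compatible in nonsmooth environments (Corollary 1).

We also prove a lower bound for all algorithms (Theorem 2). For linear policies it matches JSPG in every parameter, up to logarithms, and so determines how much is gained by exploring in the action space. For nondifferentiable policies our bound is free of $d$, but its exponent of $\epsilon$ does not match the lower bound.

## 2 Related Work

Vemula et al. [3] and Kumar et al. [4] prove convergence rates for action-space exploration that do not depend on $d$, assuming a smooth $Q$-function. Montenegro et al. [5] compare action and parameter exploration under smoothness and gradient domination. Na and Lee [6] treat nonsmooth action values by deriving the gradient of a smoothed control problem. Our guarantees concern the original objective.

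Zhang et al. [7] established Goldstein stationarity as a tractable goal for Lipschitz functions. With function values and reusable noise, $O(d\delta^{-1}\epsilon^{-3})$ queries suffice [8]. Lower bounds are known for first-order oracles [9] and for function values with reusable noise [10, 11], in restricted ranges of the initial gap or on bounded domains. These results concern black-box objectives, in which actions play no role.

Our outer loop adapts the online-to-nonconvex conversion of Cutkosky et al. [12]. Searching in a subspace of surrogate gradients appears in guided evolution strategies [13], and our correlated action noise is a form of state-dependent exploration [14]. The new ingredient is a proof that $O(L^2/\epsilon^2)$ sampled Jacobians suffice without smoothness.

In the lower bound, the quadratic cost of learning a direction from noisy values follows Shamir [15]. Recursive hard functions appear in [10, 16], and our tree of keys is modeled on proofs of sequential work [17].

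## 3 Technical Preliminaries

We consider an MDP with horizon $H$, actions in $\mathbb R^p$, and a standard Borel state space whose states include the time index. The learner knows a deterministic policy class $\pi_\theta$, $\theta\in\mathbb R^d$. We write $Y$ for the return of an episode, $V^\theta$ and $Q^\theta$ for the value functions of $\pi_\theta$, and $J(\theta)=\mathbb E\,V^\theta(s_1)$. Rewards are assumed integrable under the policies considered.

The learner observes states and rewards, and may start two episodes from the same initial state. All other randomness is fresh. If initial states cannot be repeated, one can prepend a fixed dummy state.

**Assumption 1.** For all $\theta,\theta',s,a,a'$,
$$|Q^\theta(s,a)-Q^\theta(s,a')|\le\Lambda\|a-a'\|,\qquad\|\pi_\theta(s)-\pi_{\theta'}(s)\|\le B\|\theta-\theta'\|.$$
For almost every $\theta$, the Jacobian $\nabla\pi_\theta(s)\in\mathbb R^{d\times p}$ exists almost surely at the states visited by $\pi_\theta$.

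The last condition is automatic for differentiable policies. By the theorems of Rademacher and Fubini, it also holds for every Lipschitz policy when the visited states have densities with respect to a fixed $\sigma$-finite measure, as is assumed in [2]. This covers ReLU networks with clipped weights and bounded inputs. No continuity in the state is required.

**Assumption 2.** We have $\sup J-J(0)\le\Delta$. Under every deterministic policy, $\mathbb E[(Y-\mathbb E[Y\mid s_1])^4\mid s_1]\le\sigma^4$.

For rewards in $[0,1]$ one may take $\sigma=\Delta=H$.

The performance difference identity [18] says that, for every Markov policy $\pi'$,
$$V^{\pi'}(s_1)-V^\theta(s_1)=\mathbb E^{\pi'}\Big[\sum_h\big(Q^\theta(s_h,a_h)-Q^\theta(s_h,\pi_\theta(s_h))\big)\,\Big|\,s_1\Big].$$
Consequently,
$$|V^{\pi'}(s_1)-V^\theta(s_1)|\le\Lambda\,\mathbb E^{\pi'}\Big[\sum_h\|a_h-\pi_\theta(s_h)\|\,\Big|\,s_1\Big].\tag{1}$$
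In particular, $J$ is $L$-Lipschitz with $L:=H\Lambda B$.

The Goldstein subdifferential $\partial_\delta J(\theta)$ is the convex hull of the Clarke subgradients of $J$ within distance $\delta$ of $\theta$. Let $\|\nabla J(\theta)\|_\delta$ be the smallest norm in this set. The goal is to output $\hat\theta$ with
$$\mathbb E\|\nabla J(\hat\theta)\|_\delta\le\epsilon.\tag{2}$$
Throughout, $0<\epsilon\le L$ and $0<\delta\le\min\{\sigma,\Delta\}/L$. We set
$$T=\lceil(24L/\epsilon)^2\rceil,\qquad k=\min\{d,pT\},\qquad n=\min\{k,pH\}.$$

A policy class has *curvature* $\beta$ if it is differentiable in $\theta$ and $\|\pi_{\theta+z}(s)-\pi_\theta(s)-\nabla\pi_\theta(s)^\top z\|\le\beta\|z\|^2$ for all $\theta,z,s$. Linear policies have $\beta=0$.

## 4 Jacobian-Span Policy Gradient

### 4.1 Problem Statement

In episodic form, the CPG estimate of [2] with critic $Q_\psi$ is
$$\sum_{h=1}^H\mathbb E_{s_h,u}\Big[\nabla\pi_\theta(s_h)\,\frac{Q_\psi(s_h,\pi_\theta(s_h)+\mu u)-Q_\psi(s_h,\pi_\theta(s_h))}{\mu}\,u\Big],\qquad u\sim\mathcal N(0,I_p).\tag{3}$$
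Its analysis starts from the DPG theorem. When the regularity behind that theorem fails, neither a better critic nor a different $\mu$ helps.

**Proposition 1.** *There is an MDP satisfying Assumptions 1 and 2, with $H=3$, $p=d=1$ and a linear policy, such that $J'(\theta)>0$ for every $\theta$, while (3), with on-policy states and $Q_\psi=Q^\theta$, is negative for every $\theta$ and every $\mu>0$.*

The example is in Appendix A.1. The effects of different actions need not add up at a kink, so the perturbation must be coherent along the trajectory. A parameter perturbation is coherent, and the task is to keep it low-dimensional.

### 4.2 Provable Convergence Without Action-Value Gradients

Inequality (1) shows that $J$ is flat, to first order, in any direction that leaves the visited actions unchanged. The relevant directions may change abruptly with $\theta$, so we collect them as we go.

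> **Algorithm 1 (JSPG).** Input: a radius $\rho\le\delta/4$. Set $x_1=0$ and $M=\lceil16\Delta/(\delta\epsilon)\rceil$.
>
> For each epoch $i=1,\dots,M$, set $v_1=0$. Set $S_1=\{0\}$ if $k<d$, and $S_1=\mathbb R^d$ otherwise. For $t=1,\dots,T$:
>
> 1. Let $U_t\in\mathbb R^{d\times k}$ be an orthonormal basis of $S_t$ padded with zero columns, with $U_t=I$ if $k=d$. Put $P_t=U_tU_t^\top$.
> 2. Define the random point $y=x_i+\frac\delta2\xi v_t+\zeta$, where $\xi$ is uniform on $[0,1]$ and $\zeta$ is uniform in the ball of radius $\delta\epsilon/(64L)$ in $\mathbb R^d$. Let $\nu_t$ be the law of $y+\rho U_tb$, where $b$ is uniform in the unit ball of $\mathbb R^k$.
> 3. Compute an estimate $\hat g_t\in S_t$ of $P_tg_t$, where $g_t=\mathbb E_{\nu_t}\nabla J$.
> 4. Let $v_{t+1}$ be the projection of $v_t+\hat g_t/(3L\sqrt T)$ onto the unit ball.
> 5. Draw $\theta\sim\nu_t$, run $\pi_\theta$, and pick a uniform step $h$. Set $S_{t+1}=S_t+\operatorname{range}\nabla\pi_\theta(s_h)$.
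>
> End the epoch by setting $x_{i+1}=x_i+\frac\delta2v_t$ for a uniform $t\le T$.
>
> Output $x_i$ for a uniform $i\le M$.

In any single round, $S_t$ may miss most of the gradient. The missed parts, however, nearly cancel over an epoch (see Appendix A.2 for the proof).

**Proposition 2.** *In every epoch, conditionally on the earlier epochs, $\mathbb E\big\|\sum_{t\le T}(I-P_t)g_t\big\|\le2L\sqrt T$.*

**Estimating the projected gradient.** Draw $y$ as in step 2, and draw $w$ uniformly from the unit sphere of $\mathbb R^k$. Run a perturbed policy and $\pi_y$ from the same initial state, obtaining returns $Y$ and $Y'$. For a general policy class, the perturbed policy is $\pi_{y+\rho U_tw}$ and the estimate is
$$\frac k\rho(Y-Y')\,U_tw.\tag{4}$$
For a class with curvature $\beta$, we instead add noise directly to the actions, playing $a_h=\pi_y(s_h)+\rho\nabla\pi_y(s_h)^\top U_tw$. This episode depends on $w$ only through its projection $P_Ww$ onto the span $W$ of the columns of $U_t^\top\nabla\pi_y(s_h)$, $h\le H$. Since $\dim W\le n$, we reduce the variance by using
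$$\frac k\rho(Y-Y')\,U_tP_Ww.\tag{5}$$

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) Take $\rho=\delta\epsilon/(32L)$, and let $\hat g_t$ average $\lceil9k^2\sigma^2/(\rho L)^2\rceil$ independent copies of (4). Then JSPG achieves (2), and its number of episodes is*
$$O\Big(\frac{k^2L^2\sigma^2\Delta}{\delta^3\epsilon^5}\Big)\le O\Big(\frac{p^2L^6\sigma^2\Delta}{\delta^3\epsilon^9}\Big).$$

*(b) Suppose the policy class has curvature $\beta$. Take $\rho=\min\{\delta/4,\ \epsilon/(8H\Lambda\beta\sqrt k)\}$, and let $\hat g_t$ average $\lceil16kn\sigma^2/(\rho L)^2\rceil$ independent copies of (5). Then JSPG achieves (2) with $O(kn\sigma^2\Delta/(\delta\rho^2\epsilon^3))$ episodes. If $2H\Lambda\beta\delta\sqrt k\le\epsilon$, and in particular for linear policies, this is*
$$O\Big(\frac{kn\,\sigma^2\Delta}{\delta^3\epsilon^3}\Big).$$

The proof is in Appendix A.3. The hidden constants are absolute, and both versions run in polynomial time. Neither part assumes any smoothness of the environment.

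### 4.3 Value-Fitted Critics

The CPG estimator can also serve in step 3. Let $\pi_\theta^\mu$ be the policy that adds independent $\mathcal N(0,\mu^2I_p)$ noise to every action, and let $Q^{\theta,\mu}$ be its action-value function.

**Corollary 1.** *Let Assumptions 1 and 2 hold, with rewards bounded in absolute value by $\bar Q/H$. Put $\rho=\delta\epsilon/(32L)$ and $\mu=\epsilon\rho/(16H\Lambda\sqrt{pk})$. Suppose that, for each sampled $\theta$, a critic approximates $Q^{\theta,\mu}$ with root-mean-square error at most $\epsilon\mu/(16HB)$ at a uniformly chosen step of $\pi^\mu_\theta$.*

*Evaluate (3) on the state distribution of $\pi_\theta^\mu$, average it over $\lceil(HB\bar Q/\mu+\epsilon)^2/L^2\rceil$ independent draws $\theta\sim\nu_t$, and apply $P_t$. With this choice of $\hat g_t$, JSPG achieves (2).*

Value accuracy is therefore enough for compatibility, with a tolerance that does not shrink with $d$, even when neither the critic nor the true $Q$-function is differentiable. The proof is in Appendix A.4.

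## 5 Optimality

Let $\ell=1+\log\big(k\sigma\Delta/(\delta\epsilon)^2\big)$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Suppose that $L/\epsilon\ge C\ell^2$, $pH\ge C\ell^2$ and $k\ge C\ell^6$. Then there are a linear policy class and a finite family of MDPs satisfying Assumptions 1 and 2 such that any learner achieving (2) on the whole family needs a budget of at least*
$$\frac{kn\,\sigma^2\Delta}{C\ell^{17}\,\delta^3\epsilon^3}$$
*episodes. This holds even if the learner knows the transitions, chooses the initial states, and has unlimited computation.*

The proof is in Appendix B. For $H\le L^2/\epsilon^2$, Theorems 1(b) and 2 give three regimes.

| Number of parameters | Minimax cost in units of $\sigma^2\Delta/(\delta\epsilon)^3$, up to logarithms |
|---|---|
| $d\le pH$ | $d^2$ |
| $pH\le d\le pL^2/\epsilon^2$ | $pHd$ |
| $d\ge pL^2/\epsilon^2$ | $p^2HL^2/\epsilon^2$ |

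Action-space exploration starts to pay when the policy has more parameters than an episode has action coordinates. Beyond $pL^2/\epsilon^2$, additional parameters cost no additional episodes.

Methods that treat the policy as a black box and use only its returns cannot obtain this saving. Theorem 2 with $H=1$ and $p=d$ gives single-state objectives $J$ that require $\widetilde\Omega(d^2\sigma^2\Delta/(\delta\epsilon)^3)$ noisy evaluations. Each such $J$ is also the objective of the scalar policy $\pi_\theta=J(\theta)/\Lambda$ with mean reward $\Lambda a$. Such methods therefore pay $d^2$ even for $p=H=1$, whereas the bound in Theorem 1(a) is free of $d$.

## 6 Conclusions and Future Work

Deterministic policies can be optimized from values alone, in nonsmooth environments, at a cost independent of their size. For linear policies, and for smooth policies at small $\delta$, we determined this cost up to logarithms.

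**Future Work.** For general Lipschitz policies, Theorem 1(a) exceeds the lower bound by a factor of up to $(L/\epsilon)^4$, apart from logarithms, and we do not know the right exponent. Our hard instances have mean rewards that are unbounded below, so a matching bound for bounded rewards is also open. Finally, the analysis is on-policy and does not cover replay buffers.

## References

1. D. Silver, G. Lever, N. Heess, T. Degris, D. Wierstra, M. Riedmiller. Deterministic policy gradient algorithms. ICML, 2014.
2. B. Saglam, D. Kalogerias. Compatible gradient approximations for actor-critic algorithms. arXiv:2409.01477.
3. A. Vemula, W. Sun, J. A. Bagnell. Contrasting exploration in parameter and action space: A zeroth-order optimization perspective. AISTATS, 2019.
4. H. Kumar, D. Kalogerias, G. Pappas, A. Ribeiro. Zeroth-order deterministic policy gradient. arXiv:2006.07314.
5. A. Montenegro, M. Mussi, A. M. Metelli, M. Papini. Learning optimal deterministic policies with stochastic policy gradients. ICML, 2024.
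6. H. Na, D. Lee. Soft deterministic policy gradient with Gaussian smoothing. arXiv:2605.06228.
7. J. Zhang, H. Lin, S. Jegelka, S. Sra, A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. ICML, 2020.
8. G. Kornowski, O. Shamir. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. arXiv:2307.04504.
9. G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780.
10. Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.
11. H. Zhang et al. Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls. arXiv:2610.00275.
12. A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML, 2023.
13. N. Maheswaranathan, L. Metz, G. Tucker, D. Choi, J. Sohl-Dickstein. Guided evolutionary strategies. ICML, 2019.
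14. T. Rückstieß, M. Felder, J. Schmidhuber. State-dependent exploration for policy gradient methods. ECML PKDD, 2008.
15. O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. COLT, 2013.
16. H. Zhou, C. Liu, T. Suzuki. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.
17. B. Cohen, K. Pietrzak. Simple proofs of sequential work. EUROCRYPT, 2018.
18. S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.
19. M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.
20. A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting. SODA, 2005.

## A Supporting Details for Section 4

### A.1 Concept Illustration: An Exact Critic Can Point the Wrong Way

Let the state be the list of past actions, and let $\pi_\theta(s)=\theta$. The only reward is paid at the third step and equals
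$$2\tanh\big(\operatorname{median}(a_1,a_2,a_3)\big)-\tfrac13\sum_{h=1}^3\tanh a_h.$$
It is bounded and Lipschitz, so both assumptions hold, and $J(\theta)=\tanh\theta$.

Changing one of three equal actions does not move their median. Hence $Q^\theta(s,a)=\frac43\tanh\theta-\frac13\tanh a$ at every visited state. By Gaussian integration by parts, (3) equals $-\mathbb E\operatorname{sech}^2(\theta+\mu u)<0$. This proves Proposition 1. The DPG formula gives exactly $-J'(\theta)$ in this example. ∎

### A.2 Proof of Proposition 2

Let $\mathbb E_t$ denote expectation given the history before round $t$. Let $\Pi_t$ be the orthogonal projector onto the range sampled in step 5.

Apply (1) with $\pi'=\pi_\theta$ and reference parameter $\theta+\tau v$, so that the state distribution does not depend on $\tau$. Divide by $\tau$ and let $\tau\downarrow0$. By dominated convergence, for almost every $\theta$,
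$$|\langle\nabla J(\theta),v\rangle|\le\Lambda\,\mathbb E^{\pi_\theta}\sum_h\|\nabla\pi_\theta(s_h)^\top v\|.$$
Since $\nu_t$ has a density, averaging over it gives
$$|\langle g_t,v\rangle|\le L\,\mathbb E_t\|\Pi_tv\|\qquad\text{for all }v.\tag{6}$$

Fix $\eta>0$ and consider the strongly convex function
$$\varphi(v)=L\,\mathbb E_t\sqrt{\|\Pi_tv\|^2+\eta^2}-\langle g_t,v\rangle+\tfrac\eta2\|v\|^2.$$
Its unique minimizer $v^*$ is a measurable function of the history. By (6), $\varphi(v)\ge\frac\eta2\|v\|^2$, while $\varphi(0)=L\eta$. Thus $\|v^*\|\le\sqrt{2L}$. The equation $\nabla\varphi(v^*)=0$ reads
$$g_t=\mathbb E_tX_t+\eta v^*,\qquad X_t:=\frac{L\,\Pi_tv^*}{\sqrt{\|\Pi_tv^*\|^2+\eta^2}}.$$

We have $\|X_t\|\le L$ and $X_t\in S_{t+1}$. The vectors $Z_t=(I-P_t)X_t$ lie in the mutually orthogonal spaces $S_{t+1}\cap S_t^\perp$, so $\|\sum_tZ_t\|\le L\sqrt T$. The vectors $Z_t-\mathbb E_tZ_t$ are martingale differences with second moments at most $L^2$, so $\mathbb E\|\sum_t(Z_t-\mathbb E_tZ_t)\|\le L\sqrt T$. Therefore
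$$\mathbb E\Big\|\sum_t(I-P_t)g_t\Big\|\le2L\sqrt T+T\eta\sqrt{2L}.$$
Let $\eta\downarrow0$. ∎

### A.3 Proof of Theorem 1

**Lemma 1.** *JSPG achieves (2) if the following hold in every round.*

- *(i) $\|\mathbb E_t\hat g_t-P_tg_t\|\le\epsilon/8$.*
- *(ii) $\mathbb E_t\|\hat g_t-\mathbb E_t\hat g_t\|^2\le L^2$.*
- *(iii) Either $k=d$, or $|\mathbb E_bJ(y+\rho U_tb)-J(y)|\le3\delta\epsilon/64$ for all $y$.*

*Proof.* Fix an epoch and condition on the earlier ones. The regret bound for projected gradient ascent on the unit ball [19], with step $\eta=1/(3L\sqrt T)$, is
$$\sum_t\langle\hat g_t,v_t\rangle\ge\Big\|\sum_t\hat g_t\Big\|-\frac1{2\eta}-\frac\eta2\sum_t\|\hat g_t\|^2.$$
Since $\mathbb E\|\hat g_t\|^2\le9L^2$, the two subtracted terms total at most $3L\sqrt T$ in expectation.

Each $\nu_t$ has a density and is supported within distance $\delta$ of $x_i$. Hence $\frac1T\sum_tg_t\in\partial_\delta J(x_i)$. Proposition 2, (i) and (ii) now give
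$$\mathbb E\Big\|\sum_t\hat g_t\Big\|\ge T\|\nabla J(x_i)\|_\delta-3L\sqrt T-T\epsilon/8.$$
By induction $v_t\in S_t$, so (i) implies $\langle g_t,v_t\rangle\ge\mathbb E_t\langle\hat g_t,v_t\rangle-\epsilon/8$. Using $6L/\sqrt T\le\epsilon/4$, we obtain
$$\frac1T\,\mathbb E\sum_t\langle g_t,v_t\rangle\ge\|\nabla J(x_i)\|_\delta-\epsilon/2.\tag{7}$$

The function $J_t(x)=\mathbb E_{\zeta,b}J(x+\zeta+\rho U_tb)$ is continuously differentiable, and integration over $\xi$ gives
$$\tfrac\delta2\langle g_t,v_t\rangle=J_t(x_i+\tfrac\delta2v_t)-J_t(x_i).$$
If $k=d$, then $J_t$ is the same function in all rounds and epochs, and we call it $\Psi$. If $k<d$, let $\Psi=J$. In both cases $|J_t-\Psi|\le\delta\epsilon/16$, by (iii) and the size of $\zeta$. Also $\sup\Psi-\Psi(0)\le\Delta+L\delta\le2\Delta$. From (7),
$$\mathbb E\big[\Psi(x_{i+1})-\Psi(x_i)\big]\ge\tfrac\delta2\big(\mathbb E\|\nabla J(x_i)\|_\delta-\tfrac34\epsilon\big).$$
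Summing over the epochs yields $\mathbb E\|\nabla J(\hat\theta)\|_\delta\le\frac34\epsilon+4\Delta/(\delta M)\le\epsilon$. ∎

We use two facts about spherical perturbations. For Lipschitz $f$, the divergence theorem in $\mathbb R^k$, applied after averaging over $\zeta$, gives the identity of [20]:
$$P_t\,\mathbb E_{\nu_t}\nabla f=\frac k\rho\,\mathbb E\big[f(y+\rho U_tw)\,U_tw\big].\tag{8}$$
Since $\mathbb E\,ww^\top=I/k$, Cauchy–Schwarz gives, for any bounded scalar function $e$,
$$\Big\|\frac k\rho\,\mathbb E[e(w)w]\Big\|\le\frac{\sqrt k}\rho\,\sup|e|.\tag{9}$$

For both estimators, (1) shows that the conditional means of $Y$ and $Y'$ given $(y,w,s_1)$ differ by at most $L\rho$. Hence
$$\big(\mathbb E(Y-Y')^4\big)^{1/4}\le2\sigma+L\rho\le3\sigma.\tag{10}$$

**Part (a).** The return $Y'$ is independent of $w$, so (4) is unbiased by (8). Its second moment is at most $9k^2\sigma^2/\rho^2$ by (10), which gives (ii) after averaging. Condition (iii) holds because $L\rho=\delta\epsilon/32$.

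**Part (b).** We first show that replacing $w$ by $P_Ww$ leaves the mean unchanged. Let $W_h$ be the span of the columns of $U_t^\top\nabla\pi_y(s_{h'})$ for $h'\le h$. Condition on $y$, on the trajectory through $a_h$, and on $P_{W_h}w$. We claim that $w-P_{W_h}w$ is then uniform on a centered sphere in $W_h^\perp$.

The claim follows by induction on $h$, starting from $W_0=\{0\}$. The next reward and state are conditionally independent of $w$, and they determine $W_{h+1}$. Conditioning a spherically uniform vector on its projection onto a fixed subspace leaves the remaining component spherically uniform. Finally, $a_{h+1}$ depends on $w$ only through $P_{W_{h+1}}w$.

The second episode reveals nothing further about $w$. Therefore $\mathbb E[(Y-Y')P_Ww]=\mathbb E[(Y-Y')w]$.

*Bias.* By (1), the value of the policy we play differs from $J(y+\rho U_tw)$ by at most $H\Lambda\beta\rho^2$. By (8) and (9), the bias is at most $\sqrt k\,H\Lambda\beta\rho\le\epsilon/8$.

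*Variance.* Build an orthonormal basis of $W$ in the order in which its directions appear, and extend it to $n$ vectors. By the same induction, the coordinates of $w$ along these vectors have the law of $n$ fixed coordinates of $w$. Thus
$$\mathbb E\|P_Ww\|^4\le\frac{n(n+2)}{k(k+2)}\le\frac{3n^2}{k^2}.$$
By (10) and Cauchy–Schwarz, (5) has second moment at most $16kn\sigma^2/\rho^2$. This gives (ii).

*Condition (iii).* If $k<d$, then $k=pT$. Apply (1) with $\pi'=\pi_y$ and reference parameter $y+\rho U_tb$, so that the states are independent of $b$. Since $\mathbb E_b\|\nabla\pi_y(s)^\top U_tb\|\le B\sqrt{p/k}$,
$$\mathbb E_b|J(y+\rho U_tb)-J(y)|\le\frac{L\rho}{\sqrt T}+H\Lambda\beta\rho^2\le\frac{\delta\epsilon}{96}+\frac{\delta\epsilon}{32}\le\frac{3\delta\epsilon}{64}.$$

Lemma 1 therefore applies in both parts. There are $MT=O(\Delta L^2/(\delta\epsilon^3))$ rounds. Each uses two episodes per copy of the estimator and one more in step 5. As $\sigma\ge L\rho$, rounding up the batch sizes costs only a constant factor, and the stated counts follow. ∎

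### A.4 Proof of Corollary 1

Let $J^\mu(\theta)$ be the value of $\pi_\theta^\mu$. The trajectory laws of these Gaussian policies are mutually absolutely continuous. Their likelihood ratios are locally Lipschitz in $\theta$, with integrable constants. By Rademacher's theorem, Fubini's theorem and dominated convergence, the likelihood-ratio formula holds for almost every $\theta$:
$$\nabla J^\mu(\theta)=\frac1\mu\sum_h\mathbb E\big[\nabla\pi_\theta(s_h)\,Q^{\theta,\mu}(s_h,\pi_\theta(s_h)+\mu u)\,u\big].$$

Bessel's inequality gives $\|\mathbb E_u[e(u)u]\|\le(\mathbb E_ue(u)^2)^{1/2}$. It follows that $\|\nabla J^\mu\|\le HB\bar Q/\mu$, and that (3) is within $\epsilon/16$ of $\nabla J^\mu(\theta)$.

By (1), $|J^\mu-J|\le H\Lambda\mu\sqrt p$. Applying (8) and (9) to $J^\mu-J$ gives
$$\|P_t\mathbb E_{\nu_t}(\nabla J^\mu-\nabla J)\|\le H\Lambda\mu\sqrt{pk}/\rho=\epsilon/16.$$
This proves (i) in Lemma 1. Each averaged term has norm at most $HB\bar Q/\mu+\epsilon$, which gives (ii). Condition (iii) holds as in Theorem 1(a). ∎

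## B Supporting Details for Section 5

We construct a Lipschitz function that can be climbed only by learning a long sequence of hidden keys in order. Reusing coordinates keeps its dimension small. We then place an independent copy at each of $K$ initial states. Below, $\gtrsim$ hides absolute constants.

### B.1 A Tree of Keys

Take a complete binary tree with levels $j=0,\dots,q-1$, with the leaves at level $0$. Number its nodes $1,\dots,2^q-1$ in post-order. The subtree of a node $I$ is then an interval $[\mathrm{fst}(I),I]$. Write $\mathrm{par}(I)$ for the parent of $I$, and define
$$\mathrm{St}(I)=\{I':I'<I\le\mathrm{par}(I')\}.$$
We use three properties.

- **(T1)** Every node smaller than $I$ lies in the subtree of a member of $\mathrm{St}(I)$. Take its highest ancestor smaller than $I$, possibly the node itself.
- **(T2)** $\mathrm{St}(I+1)\subseteq\mathrm{St}(I)\cup\{I\}$, by definition.
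- **(T3)** If $I'\in\mathrm{St}(I)$, then $\mathrm{St}(\mathrm{fst}(I'))\subseteq\mathrm{St}(I)$. Indeed, let $I''\in\mathrm{St}(\mathrm{fst}(I'))$. The subtree of $\mathrm{par}(I'')$ contains $\mathrm{fst}(I')$ and also $I''$, which lies outside the subtree of $I'$. So $\mathrm{par}(I'')$ is a proper ancestor of $I'$, and hence is at least $I$.

Let $x\in\mathbb R^{n_0}$ with $n_0=45qm$. Divide the coordinates into 45 *registers* per level, each of size $m$. Assign the nodes of each level to that level's registers cyclically. Each node $I$ has a *key* $\kappa_I\in\{\pm1\}^m$, indexed by its register $\mathrm{reg}(I)$. For $I$ at level $j$, put
$$D_I(x)=\frac1m\sum_{l\in\mathrm{reg}(I)}\big|\mathrm{clip}(x_l/2^j)-\kappa_{I,l}\big|=1-\frac1m\sum_{l\in\mathrm{reg}(I)}\kappa_{I,l}\,\mathrm{clip}(x_l/2^j)\in[0,2],$$
where clip is the projection onto $[-1,1]$. For fixed $x$ and a uniformly random key, Hoeffding's inequality gives
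$$\Pr\big(D_I(x)<3/4\big)\le e^{-m/32}.\tag{11}$$

Set $b_0=0$, $b_I=b_{I-1}+3\cdot2^j$ and $\underline b_I=b_{\mathrm{fst}(I)-1}$. Summing over subtrees gives $b_I-\underline b_I=3(j+1)2^j$ and $b_{\mathrm{par}(I)}-\underline b_I\le12(j+1)2^j$. Define a *work term* and a *gate* by
$$\phi_I=b_I-2^jD_I,\qquad\gamma_I=\underline b_I+52(j+1)2^j\big(\tfrac34-D_I\big).$$
Both stay within $65(j+1)2^j$ of $\underline b_I$. Moreover,
$$b_{I-1}<\phi_I\le b_I,\qquad D_I\ge\tfrac34\ \Rightarrow\ \gamma_I\le\underline b_I,\qquad D_I\le\tfrac12\ \Rightarrow\ \gamma_I>b_{\mathrm{par}(I)},\tag{12}$$
where the last implication concerns non-root nodes.

Let $R_l=2^j$ for a coordinate $l$ in a register of level $j$. Define
$$f_I=\min\Big\{\phi_I,\min_{I'\in\mathrm{St}(I)}\gamma_{I'}\Big\},\qquad\Phi=\max_If_I,\qquad F(x)=\Phi(x)-\frac1m\sum_l(|x_l|-R_l)_+.$$
Let $F^{(I)}$ be the same function with the maximum restricted to nodes at most $I$. It depends only on the keys up to $I$, and it depends on $\kappa_I$ only through $\phi_I$.

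Put $A=52q$. The definitions give the following bounds.

- $\sup F-F(0)\le3q2^{q-1}$.
- Almost everywhere, $|\partial_lF|\le A/m$ and $\|\nabla F\|_1\le2A$.
- With $r=\|y-x\|/\sqrt m$, we have $|D_I(y)-D_I(x)|\le r$ and $|\Phi(y)-\Phi(x)|\le Ar$.

**Lemma 2 (later keys are hidden).** *If $D_{I'}(x)\ge3/4$ for all $I'\ge I$, then $F(x)=F^{(I)}(x)$.*

*Proof.* Let $I''>I$. By (T1), some $I'\in\mathrm{St}(I'')$ satisfies $\mathrm{fst}(I')\le I\le I'$. By (12), $\gamma_{I'}(x)\le\underline b_{I'}<\phi_{\mathrm{fst}(I')}(x)$. Together with (T3), this gives $f_{I''}(x)\le f_{\mathrm{fst}(I')}(x)$. ∎

**Lemma 3 (no early stationary points).** *If $D_{\mathrm{root}}(x)\ge3/4$, there is $v\in[-1,1]^{n_0}$ such that, for almost every $y$,*
$$\langle\nabla F(y),v\rangle\ge\tfrac1{16}-3A\cdot\mathbf 1\big\{\|y-x\|>\sqrt m/(8A)\big\}.$$

*Proof.* Call a node $I$ of level $j$ a *candidate* if $|\Phi(x)-\underline b_I|\le66(j+1)2^j$. Along level $j$, successive values of $\underline b_I$ increase by at least $3(j+1)2^j$. The candidates of a level are therefore at most 45 consecutive nodes, and they occupy distinct registers.

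For $l$ in the register of a candidate $I$, set $v_l=\operatorname{sign}(R_l\kappa_{I,l}-x_l)$ if $|R_l\kappa_{I,l}-x_l|\ge1/8$. Set all other entries of $v$ to zero.

For distant $y$, the claim follows from $\|\nabla F\|_1\le2A$. Suppose then that $\|y-x\|\le\sqrt m/(8A)$, so that $D_{\mathrm{root}}(y)>1/2$.

We first find a node $I$ with $D_I(y)>1/2$ and $\Phi(y)\in\{\phi_I(y),\gamma_I(y)\}$. Choose $I'$ with $f_{I'}(y)=\Phi(y)$.

- If a gate $\gamma_I$ attains the minimum in $f_{I'}$, then $\gamma_I(y)\le\phi_{I'}(y)\le b_{I'}\le b_{\mathrm{par}(I)}$. Hence $D_I(y)>1/2$ by (12).
- Otherwise $\phi_{I'}$ is the strict minimum, and we take $I=I'$. If $D_I(y)\le1/2$, then $I$ is not the root, and (T2) and (12) give $f_{I+1}(y)>f_I(y)$. This is impossible.

The node $I$ is a candidate, because $|\Phi(y)-\Phi(x)|\le1/8$. Lipschitz functions have equal gradients almost everywhere on the set where they agree. We may therefore assume that $\nabla\Phi(y)$ is $\nabla\phi_I(y)$ or $\nabla\gamma_I(y)$, and that $|y_l|\ne R_l$ for all $l$.

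We have $D_I(x)>3/8$. In the sum of absolute values defining $D_I(x)$, a coordinate with $v_l=0$ contributes less than $1/8$, and any other contributes at most $2$. So at least $m/8$ coordinates of $\mathrm{reg}(I)$ have $v_l\ne0$.

Consider a coordinate with $v_l\ne0$ and $|y_l-x_l|<1/8$. Let $\kappa$ be the key of the candidate that owns its register. Then $v_l=\operatorname{sign}(R_l\kappa_l-y_l)$.

- If $|y_l|>R_l$, only the penalty varies with $y_l$, and $v_l\partial_lF(y)=1/m$.
- If $|y_l|<R_l$, then $v_l=\kappa_l$. In this case $v_l\partial_lF(y)$ is at least $1/m$ for $l\in\mathrm{reg}(I)$, and is zero otherwise.

At most $64\|y-x\|^2\le m/A^2$ coordinates have $|y_l-x_l|\ge1/8$, and each contributes at least $-A/m$. Hence $\langle\nabla F(y),v\rangle\ge1/8-(A+1)/A^2\ge1/16$. ∎

### B.2 The Hard MDPs

Put $\alpha=2^{15}A^2\delta\epsilon$, and let $q$ be the largest integer with $3q2^{q-1}\alpha\le\Delta$. Since $\Delta/(\delta\epsilon)\ge L/\epsilon\ge C$, we have $6\le q=O(\ell)$ and $2^q\gtrsim\Delta/(q^3\delta\epsilon)$. Set
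$$k_0=\frac k{2^{30}A^4},\qquad m=\Big\lfloor\frac{\min\{k_0,pH\}}{45q}\Big\rfloor,\qquad K=\max\Big\{1,\Big\lfloor\frac{k_0}{pH}\Big\rfloor\Big\},\qquad\lambda=\frac{128A^{3/2}\delta}{\sqrt{mK}}.$$
Under the hypotheses of Theorem 2, $m/\ell$ exceeds any prescribed constant once $C$ is large. We also have
$$n_0\le pH,\qquad Kn_0\le d,\qquad Km^2\gtrsim\frac{kn}{q^{10}},\qquad K\max\{p,n_0\}\le\max\{p,k_0\}\le\frac{pL^2}{2^{20}A^4\epsilon^2}.\tag{13}$$
The last inequality uses $k\le2^{10}pL^2/\epsilon^2$ and $L/\epsilon\ge C\ell^2$.

The initial state $s$ is uniform on $\{1,\dots,K\}$. Later states record $s$ and all past actions. Write $\theta=(\theta_1,\dots,\theta_K)$ with blocks $\theta_s\in\mathbb R^{n_0}$, leaving any other coordinates unused.

Split the $n_0$ coordinates into $H'=\lceil n_0/p\rceil\le H$ groups of size at most $\min\{p,n_0\}$. Give each group $\lfloor H/H'\rfloor$ time steps. At these steps the policy outputs $B$ times that group of coordinates of $\theta_s$, padded with zeros. At any remaining steps it outputs zero. This policy is linear and $B$-Lipschitz.

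The environment averages the actions within each group and divides by $B$, obtaining $z\in\mathbb R^{n_0}$. The only reward is paid at the last step and equals $\alpha F_s(z/\lambda)+\mathcal N(0,\sigma^2/2)$. Here $F_1,\dots,F_K$ are copies of $F$ with independent uniform keys. Thus
$$J(\theta)=\frac\alpha K\sum_sF_s(\theta_s/\lambda).$$

Assumption 2 holds by the choice of $q$ and of the noise. For Assumption 1, each partial derivative of the mean reward in $z$ is at most $c_0=\alpha A/(m\lambda)=256A^{3/2}\epsilon\sqrt{K/m}$ in absolute value. The policy ignores past actions, so $Q^\theta(s,\cdot)$ has Lipschitz constant at most $2c_0H'\sqrt{\min\{p,n_0\}}/(HB)$. This is at most $\Lambda$, because $n_0\le Am$ and (13) give
$$4c_0^2H'^2\min\{p,n_0\}\le2^{20}A^4\epsilon^2K\max\{p,n_0\}/p\le L^2.$$

**Lemma 4.** *If $D_{\mathrm{root}}(\theta_s/\lambda)\ge3/4$ in at least $K/2$ blocks, each with its own keys, then $\|\nabla J(\theta)\|_\delta\ge4\epsilon$.*

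*Proof.* Let $v$ consist of the directions from Lemma 3 in these blocks, and zero elsewhere. Then $\|v\|\le\sqrt{AmK}$. If $\|\theta'-\theta\|^2\le\frac43\delta^2$, at most $K/(192A)$ blocks satisfy $\|\theta'_s-\theta_s\|>\lambda\sqrt m/(8A)$. For almost every such $\theta'$,
$$\langle\nabla J(\theta'),v\rangle\ge\frac\alpha{K\lambda}\Big(\frac K{32}-\frac K{64}\Big)=\frac\alpha{64\lambda}.$$
The inequality extends to all of $\partial_\delta J(\theta)$. Finally, $\alpha/(64\lambda\sqrt{AmK})=4\epsilon$. ∎

### B.3 Proof of Theorem 2

Let the learner choose the initial states. An episode then amounts to a query $(s,x)$, answered by $\alpha F_s(x)$ plus noise. Put
$$N_1=\frac{m^2\sigma^2}{2^{11}\alpha^2},\qquad N_*=\frac{K2^{q-1}N_1}{32}\gtrsim\frac{kn\,\sigma^2\Delta}{q^{17}\delta^3\epsilon^3}.$$
We show that a budget of $N\le N_*$ queries is insufficient. Since $\log(N_*2^q+K)=O(\ell)$, for large $C$ we have
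$$m\ge400,\qquad N2^q+K\le e^{m/64}.\tag{14}$$

**An auxiliary game.** Give each block a pointer $I_s$, initially $1$. On a query $(s,x)$, first increase $I_s$ by one if $D_{I_s}(x)<3/4$. Then answer using $F_s^{(I_s)}$ in place of $F_s$. Once the pointer has passed the root, answer using $F_s$. Given the history, the keys beyond the current pointers remain independent and uniform.

Call a run *lucky* if either of the following occurs.

- Some query $(s,x)$ has $D_I(x)<3/4$ for a node $I$ beyond the pointer at the time the query is made.
- The output has $D_{\mathrm{root}}(\hat\theta_s/\lambda)<3/4$ in a block whose pointer is still smaller than the root.

By (11) and (14), a run is lucky with probability at most $(N2^q+K)e^{-m/32}\le1/6$. Couple the auxiliary and true games by using the same keys, noise and internal randomness. By Lemma 2, they coincide on every run that is not lucky.

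**Each leaf is expensive.** For a leaf $I$, *stage* $(s,I)$ starts when the pointer of block $s$ becomes $I$. Call the stage *short* if the pointer leaves $I$ after fewer than $N_1$ answers have been given with pointer $I$. We claim that a stage, given that it starts, is short with probability at most $1/4$.

Condition on the history at the start of the stage and on all other keys. The key $\kappa$ of this stage is still uniform. Continue the game with the pointer of block $s$ frozen. Stop just before the $\lceil N_1\rceil$-th answer with this pointer, or when the budget runs out, and let $Z$ be the transcript. The frozen and unfrozen games agree until the pointer would move. A short stage therefore implies the event $E$ that some query $(s,x)$ in $Z$ has $D_I(x)<3/4$.

Fewer than $N_1$ answers in $Z$ have conditional laws that depend on $\kappa$. Flipping one sign of $\kappa$ changes $\phi_I$, and hence $F_s^{(I)}$, by at most $2/m$. By the chain rule, the Kullback–Leibler divergence between the two resulting laws of $Z$ is at most $4N_1\alpha^2/(m^2\sigma^2)=1/512$. Since the signs are independent, the mutual information satisfies
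$$\mathrm I(\kappa;Z)\le\sum_l\mathrm I(\kappa_l;Z\mid\kappa_{-l})\le m/512.$$
If $\kappa$ and $Z$ were independent, $E$ would have probability at most $Ne^{-m/32}\le e^{-m/64}$. The data-processing inequality, applied to the indicator of $E$, gives
$$\Pr(E)\le\frac{m/512+\log2}{m/64}\le\frac14.$$

**Counting stages.** A started stage that is not short either receives at least $N_1$ answers or is unfinished at the end. There are at most $N/N_1+K$ such stages. By the claim and $q\ge6$, the expected number of started stages is at most
$$\tfrac43\big(N/N_1+K\big)\le K2^{q-1}/12.$$
A block whose pointer reaches the root has started all $2^{q-1}$ of its stages. By Markov's inequality, more than $K/2$ pointers reach the root with probability at most $1/6$.

With probability at least $2/3$, the run is therefore not lucky and at least $K/2$ pointers are smaller than the root. On this event Lemma 4 applies to the output of the true game. Averaging over the keys gives $\mathbb E\|\nabla J(\hat\theta)\|_\delta\ge\frac83\epsilon$, so (2) fails for some choice of keys. ∎
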